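\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ro}{R^{\mathrm{opt}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Regularization Removes Double Descent\\ in Logistic Regression and Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A well-tuned ridge penalty is known to remove double descent from least squares. For classifiers trained with the logistic or hinge loss, the evidence has been almost entirely numerical. We prove monotonicity for these losses in the proportional high-dimensional limit, for arbitrary covariance and an arbitrary fixed signal direction. On two-class Gaussian mixtures, the optimally tuned classification error is nonincreasing in both the sample size and the number of random features. Monotonicity in the number of features also holds for noiseless, probit and logistic teachers with random label flips, and for regression with general convex losses. In particular, it holds for random $\tanh$ networks that learn a halfspace with the logistic loss. The proofs never solve the equations that determine the error. They compare solutions through crossing properties of the proximal map of the loss.
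\end{abstract}

\section{Introduction}

More data or more parameters can make a predictor worse. The test error often rises to a peak near the point where the model first fits its training set, and falls again beyond it \cite{belkin,deep}. Nakkiran, Venkat, Kakade and Ma \cite{nvkm} proposed that this peak is a symptom of too little regularization. They proved that optimally tuned ridge regression on isotropic Gaussian data has no peak, and asked for such theorems in more general and nonlinear models. Later work removed the isotropy assumption in the high-dimensional limit \cite{pd,simon}.

All of these theorems concern the square loss, for which the estimator is linear in the labels and the limiting risk is explicit. The best-known examples of double descent are classifiers, trained with cross-entropy and judged by their error rate. Peaks also occur in linear logistic regression and support vector machines \cite{deng,kini,mignacco}. Their limiting errors solve coupled nonlinear equations, and numerical solutions suggest that tuning removes the peak \cite{gerace,dl}. We therefore ask:

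\begin{center}
\textit{Does a tuned ridge penalty remove double descent for the losses used in classification?}
\end{center}

\paragraph{Our Contributions:} We treat a class of margin losses that contains the logistic loss, the hinge loss and smoothed hinge losses. The covariance and the signal direction are arbitrary.
\begin{itemize}
\item[1.] {\bf Sample-wise monotonicity:} On two-class Gaussian mixtures, more data never increases the optimally tuned error. This holds for linear classifiers on the raw input and on random projections of any width (Theorem~\ref{thm:sample}).
\item[2.] {\bf Model-wise monotonicity:} More random features never increase the optimally tuned error. This holds for mixtures and for noisy linear teachers, including the logistic model (Theorem~\ref{thm:width}). It carries over to two-layer networks with a random nonlinear first layer (Corollary~\ref{cor:tanh}).
\item[3.] {\bf General convex losses:} In regression, model-wise monotonicity needs no condition on the shape of the convex loss or of the noise, beyond mild regularity (Theorem~\ref{thm:reg}).
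\end{itemize}
Three comments delimit these results.

\noindent{\bf Fixed problems and standard estimators.} We do not average over a prior on the signal. The estimator is ordinary ridge-penalized risk minimization, and only the penalty is tuned.

\noindent{\bf Asymptotic vs finite-sample.} Unlike the theorems of \cite{nvkm}, ours are asymptotic. We first take the high-dimensional limit and then optimize the penalty. We do not prove sample-wise monotonicity for the teacher models.

\noindent{\bf What changes beyond the square loss.} For least squares, one compares two problems at equal effective degrees of freedom and reads monotonicity off a formula. We use the same matching. For other losses, however, changing the penalty also changes which examples the estimator relies on, and this could cancel the benefit of extra data or features. Lemmas~\ref{lem:cross}--\ref{lem:descent} show that it does not.

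\subsection{Related Works}

The closest results are for the square loss. Patil and Du \cite{pd} proved asymptotic sample-wise monotonicity for general covariance, and \cite{pdt} allows distribution shift. Simon, Karkada, Ghosh and Belkin \cite{simon} proved that the limiting risk formula for random features is monotone in both samples and features after tuning. See \cite{mm,bach,dlm} for rigorous versions of that formula. The idea of holding the effective regularization fixed is taken from \cite{pd,simon}.

For other convex losses, exact asymptotics are available for teacher models \cite{dl,loureiro} and mixtures \cite{ml,mignacco,loureiro2}. Our Lemma~\ref{lem:state} is a version of these results, and we claim no novelty for it. For the balanced isotropic mixture without projection, an infinite penalty attains the Bayes error \cite{mignacco}, so monotonicity is immediate in that case. We know of no earlier monotonicity theorem for the tuned logistic or hinge classifier with general covariance or with random features.

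A different approach changes the learning algorithm to force monotonicity, by subsampling and validation \cite{bousquet,pkwr}. It does not address whether the original estimator is monotone.

\section{Sample Monotonicity in Classification}
\label{sec:sample}

We begin with the setting for the whole paper. The input is $x=\Sigma^{1/2}z\in\R^d$, and $\theta\in\R^d$ is a fixed unit vector. There are three data models.
\begin{itemize}
\item {\bf Mixture.} The label $y$ is uniform on $\{\pm1\}$ and $z\sim\cN(y\gamma\theta,I_d)$, where $\gamma>0$.
\item {\bf Teacher.} Here $z\sim\cN(0,I_d)$ and $y=\sign(\theta^\top z+\varsigma g')$. The variables $g'\sim\cN(0,1)$ and $\varsigma\in[0,\infty]$ are independent of each other and of $z$, and $\Pr(\varsigma<\infty)>0$. This covers noiseless, probit and logistic labels \cite{am}. An atom at $\varsigma=\infty$ adds random label flips.
\item {\bf Regression.} Here $z\sim\cN(0,I_d)$ and $y=\theta^\top z+\varepsilon$, with independent noise and $\E\varepsilon^2<\infty$.
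\end{itemize}
A model of size $k$ uses the features $\phi(x)=S^\top x+\kappa z'$. The matrix $S\in\R^{d\times k}$ has i.i.d.\ $\cN(0,1/d)$ entries, and $z'\sim\cN(0,I_k)$ is drawn afresh for each example. The case $\kappa=0$ is a random projection, while $\kappa>0$ will account for a nonlinear activation. Given $n$ i.i.d.\ examples and $\lambda>0$, let
\begin{equation}\label{eq:erm}
\hat a:=\argmin_{a}\ \frac1n\sum_{i=1}^n\ell\big(y_i\,a^\top\phi(x_i)\big)+\frac\lambda2\|a\|^2 .
\end{equation}
In regression, the argument of $\ell$ is $a^\top\phi(x_i)-y_i$ instead.

For classification, we call a loss \emph{admissible} if
\[
\ell(t)=\E\,(T-t)_+ ,
\]
where $T$ has a log-concave law that is symmetric about a nonnegative point, and $T\not\equiv0$. The choice $T\equiv1$ gives the hinge loss. A standard logistic $T$ gives $\log(1+e^{-t})$, and a uniform $T$ gives a Huberized hinge loss. For regression, we allow any convex $\ell$ with $0\le\ell(t)\le C(1+t^2)$ and $\ell(\pm\infty)=\infty$, provided that $\ell$ is differentiable or $\varepsilon$ has no atoms.

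Let $d\to\infty$ with $n/d\to\alpha$ and $k/d\to\omega$, both in $(0,\infty)$. When $\kappa=0$, we also write $\omega=\infty$ for the unprojected model $\phi(x)=x$. We assume that $\|\Sigma\|$ is bounded, that the empirical spectral law of $\Sigma$ converges to some $\nu\ne\delta_0$, and that its spectral measure at $\theta$ converges to some $\nu_\theta\neq\delta_0$.

The test risk is the misclassification probability, or $\E(\hat a^\top\phi(x)-\theta^\top z)^2$ in regression. By Lemma~\ref{lem:state} below, it converges in probability to a constant $R(\alpha,\omega,\lambda)$. Define
\[
\Ro(\alpha,\omega):=\inf_{\lambda>0}R(\alpha,\omega,\lambda).
\]

\begin{theorem}\label{thm:sample}
In the mixture model with an admissible loss, the optimally tuned error is monotone in the sample size. That is, for all $\nu,\nu_\theta,\gamma,\kappa,\omega$ and all $\alpha<\alpha'$,
\[
\Ro(\alpha',\omega)\le\Ro(\alpha,\omega).
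\]
\end{theorem}

The proof has three parts. We first describe the achievable errors by equations that separate the features from the loss. We then prove an inequality for the loss (Lemma~\ref{lem:key}). Finally, we turn this inequality into a better solution of the equations (Lemma~\ref{lem:descent}).

\paragraph{The limiting equations.}
Write $\phi(x)=F^\top(z,z')$, where $F^\top=(S^\top\Sigma^{1/2},\ \kappa I_k)$, and pad $\theta$ with zeros. For $\omega=\infty$, take $F=\Sigma^{1/2}$. Put $W=FF^\top$ and $H_\eta=W(W+\eta)^{-1}$ for $\eta>0$. The features enter only through four functions of $\eta$:
\[
h=\lim\theta^\top H_\eta\theta,\qquad h_2=\lim\theta^\top H_\eta^2\theta,\qquad f=\lim\tfrac1d\tr H_\eta,\qquad f_2=\lim\tfrac1d\tr H_\eta^2 .
\]
These limits are computed in Lemma~\ref{lem:width}. They satisfy $0<h^2\le h_2\le h<1$ and $0<f_2<f$.

Let $(s,o)=(y\,\theta^\top z,\,0)$ in classification and $(s,o)=(\theta^\top z,\,y)$ in regression. Let $g\sim\cN(0,1)$ be independent of $(s,o)$. Recall that $\prox_{V\ell}(m)$ minimizes $V\ell(t)+(t-m)^2/2$ over $t$. Given $\mu\in\R$ and $\sigma,V>0$, put $M=\mu s+\sigma g-o$ and $u(m)=\prox_{V\ell}(m)-m$, and define
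\[
\delta=-\E u'(M),\qquad b=\E[s\,u(M)]+\mu\delta,\qquad e=\E u(M)^2 .
\]
We call $(\mu,\sigma,V,\eta)$ a \emph{state} if
\begin{equation}\label{eq:state}
\alpha\delta=f,\qquad \mu\delta=hb,\qquad(\mu^2+\sigma^2)\delta^2=h_2b^2+f_2e/\alpha .
\end{equation}
The \emph{penalty} of the state is $\lambda=\eta\delta/V$. Write $\hat\beta=F\hat a$, and let $\beta_\perp$ denote the part of $\beta$ orthogonal to $\theta$.

\begin{lemma}\label{lem:state}
Every $\lambda>0$ is the penalty of some state. For any state, the estimator with its penalty satisfies $(\theta^\top\hat\beta,\|\hat\beta_\perp\|)\to(\mu,\sigma)$ in probability. Hence $R=\Pr(\mu s+\sigma g<0)$ in classification, and $R=(1-\mu)^2+\sigma^2$ in regression.
\end{lemma}
The proof is in Section~\ref{app:state}. From now on we may ignore $\lambda$ and compare states.

\paragraph{Profiles.}
In classification, every state has $\mu>0$. Indeed, \eqref{eq:state} gives $\mu\delta(1/h-1)=\E[su(M)]$. If $\mu\le0$, then $u(M)$ is nondecreasing in $s$, so the right side is at least $\E s\cdot\E u(M)>0$, a contradiction. We can therefore measure margins in units of $\mu$. Put $\tau=\sigma/\mu$ and $v=V/\mu$, and replace $u(m)$ by $u(\mu m)/\mu$. With $\psi(t)=\Pr(T>t)$, the new function solves
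\begin{equation}\label{eq:profile}
u(m)=U\big(m+u(m)\big),\qquad U(t):=v\,\psi(\mu t).
\end{equation}
If $\psi$ has a jump, it is filled in by a vertical segment.

We call the solution $u=u_{\mu,v}$ a \emph{profile}. It is nonincreasing and $1$-Lipschitz, runs from $v$ down to $0$, and increases pointwise with $v$. Its inverse is
\begin{equation}\label{eq:inverse}
m_u(w)=\zeta(w/v)/\mu-w\qquad(0<w<v),
\end{equation}
where $\zeta$ is the inverse of $\psi$. Since $\psi$ is log-concave, the function $x\mapsto\zeta(e^{-x})$ is concave and nondecreasing.

Let $p$ be the density of $s+\tau g$, and set $q(m)=(1+\tau^2)p'(m)+mp(m)$. Let $P$ and $Q$ be their integrals from $-\infty$. For a Lipschitz function $u$, define its degrees of freedom, gain and noise:
\[
D(u)=\int up',\qquad G(u)=\int uq,\qquad N(u)=\int u^2p .
\]
These depend on $\tau$. Gaussian integration by parts gives $G=D+\E[s\,u(s+\tau g)]$. A state is thus a triple $(\tau,u,\eta)$, with $u$ a profile, such that
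\begin{equation}\label{eq:norm}
D(u)=\frac f\alpha,\qquad G(u)=\frac f{\alpha h},\qquad \tau^2=\frac{h_2}{h^2}-1+\frac{f_2}{f}\,\frac{N(u)}{D(u)} .
\end{equation}

\begin{lemma}\label{lem:q}
In the mixture and teacher models, for every $\tau>0$, the function $q$ is positive, and is symmetric and unimodal about a nonnegative point. Moreover, $p'/q$ is strictly decreasing.
\end{lemma}
For the mixture, $p$ is the $\cN(\gamma,1+\tau^2)$ density and $q=\gamma p$, so this is clear. The teacher case is in Section~\ref{app:q}. Both $p$ and $q$ solve the heat equation $\partial_{\tau^2}=\frac12\partial_m^2$. The error $P(0)$ therefore has $\tau^2$-derivative $p'(0)/2=q(0)/(2+2\tau^2)>0$. So \emph{a smaller $\tau$ means a smaller error}.

We say that a function \emph{crosses downward} if it is nonnegative to the left of some point and nonpositive to its right. Suppose that $u_2-u_1$ crosses downward at $m_0$ and that $G(u_1)=G(u_2)$. Then, unless $u_1=u_2$,
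\begin{equation}\label{eq:cheb}
D(u_2)-D(u_1)=\int(u_2-u_1)\,q\,\Big(\frac{p'}{q}-\frac{p'}{q}(m_0)\Big)>0 .
\end{equation}

\begin{lemma}\label{lem:cross}
Fix $\tau$ in the mixture or teacher model. Let $u_i=u_{\mu_i,v_i}$ satisfy $\mu_1<\mu_2$ and $G(u_1)=G(u_2)$. Then $U_2-U_1$ and $u_2-u_1$ cross downward, and $D(u_1)<D(u_2)$. In particular, a profile is determined by $(D,G)$.
\end{lemma}
\begin{proof}
We have $G=\int_0^vQ(m_u(w))\,dw$, which is strictly increasing in $v$. We claim that it is nonincreasing in $\mu$. If $T$ is a positive constant, this follows from \eqref{eq:inverse}. Otherwise $T$ has a density $p_T$, and substituting $w=v\psi(t)$ gives
\[
\frac{\partial G}{\partial(1/\mu)}=v\int t\,p_T(t)\,q\big(t/\mu-v\psi(t)\big)\,dt .
\]
Pair each $t>0$ with $-t$. We have $p_T(t)\ge p_T(-t)$. The two arguments $m_+>m_-$ of $q$ satisfy $m_++m_-\le0$, so $q(m_+)\ge q(m_-)$ by Lemma~\ref{lem:q}. The integral is thus nonnegative. It follows that $v_1\le v_2$.

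Consequently $U_2\ge U_1$ on $t\le0$. On $t>0$, the ratio $U_2/U_1$ is nonincreasing until both vanish, because $x\mapsto\log\psi(e^x)$ is concave. So a negative value of $U_2-U_1$ is never followed by a positive one.

The same holds for $u_2-u_1$. Suppose instead that $u_2(m)<u_1(m)$ and $u_2(m')>u_1(m')$ with $m<m'$. By \eqref{eq:profile}, we would have $U_2<U_1$ just to the left of $m+u_1(m)$, and $U_2>U_1$ just to the right of $m'+u_1(m')$. This is impossible, since $m+u_1(m)\le m'+u_1(m')$.

Finally, $u_1\ne u_2$ by \eqref{eq:inverse}, and neither dominates the other since their gains agree. Both differences therefore cross downward, and \eqref{eq:cheb} applies.
\end{proof}

Dividing $\alpha$ by $\vartheta<1$ multiplies the required values of $D$ and $G$ in \eqref{eq:norm} by $\vartheta$. The function $\vartheta u$ has these values, but it need not be a profile. The next lemma controls the profile that takes its place.

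\begin{lemma}\label{lem:key}
Fix $\tau$ in the mixture model. If two profiles satisfy $D(u_1)=\vartheta D(u_2)$ and $G(u_1)=\vartheta G(u_2)$ with $\vartheta<1$, then $N(u_1)\le\vartheta N(u_2)$.
\end{lemma}
\begin{proof}
To a profile $u$, attach the probability measure on $\{(m,w):0<w<u(m)\}$ with density proportional to $p(m)$. Put $t=m+w$, and denote means by bars. Since $q=\gamma p$,
\[
\bar w=\frac{\gamma N}{2G},\qquad\bar m=\gamma-\gamma(1+\tau^2)\frac DG .
\]
By hypothesis $\bar m_1=\bar m_2$. It therefore suffices to prove \emph{either} $\bar w_1\le\bar w_2$ \emph{or} $\bar t_1\le\bar t_2$. Up to the factor $\gamma/G$, the densities of $w$ and $t$ are
\[
P(m_u(w))\qquad\text{and}\qquad\Delta(t):=P(t)-P(t-U(t)).
\]

\emph{Step 1: at fixed $G$, $\bar w$ is nondecreasing and $\bar t$ is nonincreasing in $\mu$.}
Let $\tilde u$ have the same gain as $u$ and a larger $\mu$. By Lemma~\ref{lem:cross}, $\tilde u-u$ crosses downward. It integrates to zero against $p$, and $\tilde u+u$ is nonincreasing, so $\int(\tilde u^2-u^2)p\ge0$. Likewise $\tilde\Delta-\Delta$ crosses downward and integrates to zero, so $\int t(\tilde\Delta-\Delta)\le0$.

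\emph{Step 2: at fixed $\mu$, $\bar w$ is nondecreasing in $v$.}
Let $\tilde u$ have the same $\mu$ as $u$ and a larger $v$. By concavity of $\zeta(e^{-x})$, the difference $m_{\tilde u}(w)-m_u(w)$ is nonnegative and nondecreasing in $w$. Also, $m_u$ is decreasing and $\log P$ is concave and increasing. The likelihood ratio $P(m_{\tilde u}(w))/P(m_u(w))$ is therefore nondecreasing, and it is infinite for $v\le w<\tilde v$. This orders the means.

\emph{Step 3: at fixed $\mu$, $\bar t$ is nondecreasing in $v$.}
Since $v\,\partial_v\Delta=U\,p(t-U)$, the derivative $\partial_v\bar t$ has the sign of
\begin{equation}\label{eq:cov}
\int(t-\bar t)\,\frac{\Delta(t)}{\varrho(t)}\,dt,\qquad
\varrho(t):=\int_0^1\exp\Big(-\frac{c\,U(t)\,[\,2(t-\gamma)-(2-c)U(t)\,]}{2(1+\tau^2)}\Big)\,dc .
\end{equation}
Here the integrand of $\varrho$ equals $p(t-U+cU)/p(t-U)$. The exponent shows three things:
\begin{itemize}
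\item[(a)] $\varrho\ge1$ where $2(t-\gamma)\le U(t)$;
\item[(b)] $\varrho\le1$ where $t-\gamma\ge U(t)$;
\item[(c)] $\varrho$ is nonincreasing on the half-line where $t-\gamma\le U(t)$.
\end{itemize}
For (c), note that $U[2(t-\gamma)-(2-c)U]$ is nondecreasing in $t$, and is nonincreasing in $U$ when $U\ge\max(t-\gamma,0)$.

Let $t_0$ be the point where the increasing function $2(t-\gamma)-U(t)$ changes sign, and put $L=2(t_0-\gamma)\geq 0$. Then $U\ge L$ to the left of $t_0$ and $U\le L$ to its right. For $x>0$, the symmetry of $p$ about $\gamma$ gives
\[
\Delta(t_0+x)\le\int_{t_0+x-L}^{t_0+x}p=\int_{t_0-x-L}^{t_0-x}p\le\Delta(t_0-x).
\]
Hence $\bar t\le t_0$. Now (a)--(c) imply that $\varrho(t)\ge\varrho(t')$ whenever $t<\bar t<t'$. Since $\int(t-\bar t)\Delta=0$, the integral in \eqref{eq:cov} is nonnegative.

\emph{Step 4.} Choose $v_3<v_2$ so that $u_3=u_{\mu_2,v_3}$ has the same gain as $u_1$. If $\mu_1\le\mu_2$, Steps 1 and 2 give $\bar w_1\le\bar w_3\le\bar w_2$. If $\mu_1>\mu_2$, Steps 1 and 3 give $\bar t_1\le\bar t_3\le\bar t_2$.
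\end{proof}

The last ingredient says that the third equation of \eqref{eq:norm} may be relaxed to an inequality.

\begin{lemma}\label{lem:descent}
In the mixture or teacher model, fix $\alpha,\omega,\eta$, and put $D_0=f/\alpha$ and $G_0=D_0/h$. Suppose that the following hold at $\tau=\tau_0$:
\begin{itemize}
\item[(i)] some bounded, nonnegative, $1$-Lipschitz function has $(D,G)=(D_0,G_0)$;
\item[(ii)] every profile with $(D,G)=(D_0,G_0)$ satisfies $\tau_0^2\ge h_2/h^2-1+(f_2/f)\,N/D$.
\end{itemize}
Then there is a state with $\tau\le\tau_0$.
\end{lemma}
Its proof is in Section~\ref{app:descent}. The theorem now follows quickly.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $(\tau_0,u,\eta)$ be any state for $\alpha$, and put $\vartheta=\alpha/\alpha'$. Apply Lemma~\ref{lem:descent} with $\alpha'$ and the same $\eta$, so that $(D_0,G_0)=\vartheta\,(D(u),G(u))$. The function $\vartheta u$ verifies (i). By Lemma~\ref{lem:key}, any profile with these values has $N/D\le N(u)/D(u)$, and this gives (ii). So $\alpha'$ admits a state whose error is no larger. Lemma~\ref{lem:state} completes the proof.
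\end{proof}

\section{Model-wise Monotonicity in Classification}
\label{sec:width}

We now fix the sample size and enlarge the model. Here the teacher models are covered as well.

\begin{theorem}\label{thm:width}
In the mixture or teacher model with an admissible loss, the optimally tuned error is monotone in the model size. That is, for all $\alpha$ and all $\omega<\omega'$,
\[
\Ro(\alpha,\omega')\le\Ro(\alpha,\omega).
\]
When $\kappa=0$, this includes the unprojected model $\omega'=\infty$.
\end{theorem}

The next lemma isolates the effect of width. The same computation underlies the square-loss results \cite{bach,simon}.

\begin{lemma}\label{lem:width}
The limits $h,h_2,f,f_2$ exist. For $\omega<\omega'$ and any $\eta>0$, there is $\eta'>0$ such that $(\omega',\eta')$ has the same $h$ and $f$ as $(\omega,\eta)$, and strictly smaller $h_2$ and $f_2$.
\end{lemma}
\begin{proof}
We use the anisotropic Marchenko--Pastur law \cite{rm}. It states that for $c>0$,
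\[
\tfrac1d\tr(S^\top\Sigma S+c)^{-1}\to r,\qquad c\,\theta^\top(\Sigma^{1/2}SS^\top\Sigma^{1/2}+c)^{-1}\theta\to\int\frac{\nu_\theta(dx)}{1+rx},
\]
where $r>0$ is the unique solution of $\omega=cr+\int\frac{rx}{1+rx}\nu(dx)$. Taking $c=\eta+\kappa^2$ gives
\[
h=\int\frac{rx}{1+rx}\,\nu_\theta(dx),\qquad f=\kappa^2r+\int\frac{rx}{1+rx}\,\nu(dx),\qquad\eta=\frac{\omega-f}{r}.
\]
As functions of $r$, neither $h$ nor $f$ depends on $\omega$, and every $r$ with $f<\omega$ occurs.

Since $\|W\|$ is bounded with probability tending to one, the spectral measures of $W$ converge, and so do derivatives in $\eta$. Use $H_\eta^2=H_\eta+\eta\,\partial_\eta H_\eta$, and write a dot for $r\,\partial_r$. Then
\[
h_2=h-\chi\dot h,\qquad f_2=f-\chi\dot f,\qquad\chi=\frac{\omega-f}{\omega-f+\dot f}.
\]
For $\omega=\infty$, these formulas hold with $r=1/\eta$ and $\chi=1$. Now keep $r$ fixed. Both $\dot h$ and $\dot f$ are positive, and $\chi$ is strictly increasing in $\omega$.
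\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $(\tau_0,u,\eta)$ be a state for $\omega$. Apply Lemma~\ref{lem:descent} with the pair $(\omega',\eta')$ from Lemma~\ref{lem:width}. The values $D_0$ and $G_0$ are unchanged, so $u$ verifies (i). By Lemma~\ref{lem:cross}, it is the only profile with these values. It satisfies (ii) because $h_2$ and $f_2$ have decreased.
\end{proof}

By the universality theorem of Hu and Lu \cite{hl}, the result extends to nonlinear networks.

\begin{corollary}\label{cor:tanh}
Let $x\sim\cN(0,I_d)$ and $y=\sign(\theta^\top x)$. Let $\varphi$ be an odd function with three bounded derivatives and $\E[g\varphi(g)]>0$, such as $\tanh$. Train the second layer of the network $x\mapsto a^\top\varphi(S^\top x)$ by \eqref{eq:erm} with the logistic loss. Then the test error has a limit for each $\lambda>0$, and the infimum of this limit over $\lambda$ is nonincreasing in $\omega\in(0,\infty)$.
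\end{corollary}
\begin{proof}
See Section~\ref{app:tanh}.
\end{proof}

\section{Model-wise Monotonicity for General Convex Losses}
\label{sec:reg}

The classification proofs used the shape of the loss. In regression, convexity is enough. The comparison is also different: we match the \emph{training losses} of the two models.

\begin{theorem}\label{thm:reg}
In the regression model, for every loss and noise law allowed in Section~\ref{sec:sample}, all $\alpha$ and all $\omega<\omega'$,
\[
\Ro(\alpha,\omega')\le\Ro(\alpha,\omega).
\]
\end{theorem}
\begin{proof}
Let $\rho^2=(1-\mu)^2+\sigma^2$ be the risk. Then $M$ has the law of $\rho g-\varepsilon$, and Gaussian integration by parts gives $b=\delta$. States therefore correspond to solutions $(\rho,V,\eta)$ of
\begin{equation}\label{eq:reg}
\alpha\delta=f,\qquad\rho^2=A+Be,\qquad\text{where } A:=1-2h+h_2,\quad B:=\alpha f_2/f^2 .
\end{equation}
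To recover the state, set $\mu=h$ and $\sigma^2=h_2-h^2+Be>0$.

The function $A(\eta)=\lim\|(I-H_\eta)\theta\|^2$ is positive and nondecreasing, and tends to $1$ as $\eta\to\infty$. The function $B$ is also nondecreasing. Indeed, with $f_3=\lim\frac1d\tr H_\eta^3$, Cauchy--Schwarz gives $\eta\,\partial_\eta\log B=2(f_3/f_2-f_2/f)\ge0$.

Letting $\lambda\to\infty$ shows that $\Ro\le1$ at every width. So it suffices to improve on a state for $\omega$ with $\rho<1$. Fix such a state $(\rho,V,\eta)$, and consider the closed convex set
\[
\mathcal C=\big\{X\in L^2:\ \E\ell(X)\le\E\ell(\prox_{V\ell}(\rho g-\varepsilon))\big\}.
\]
Let $w(x)$ be the distance from $xg-\varepsilon$ to $\mathcal C$. Then $w$ is convex, $w^2$ is continuously differentiable, and $w(\rho)^2=e$.

The level defining $\mathcal C$ exceeds $\min\ell$. So when $w(x)>0$, Lagrange duality shows that the nearest point is $\prox_{V'\ell}(xg-\varepsilon)$ for some $V'>0$. If $u$ is the corresponding displacement, then $(w^2)'=-2\E[gu]=-2x\,\E u'$. Thus, for the pair $(x,V')$, the quantities $e$ and $\delta$ equal
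\[
w(x)^2\qquad\text{and}\qquad\delta(x):=(w^2)'(x)/(2x).
\]

From here on, $A,B,f,f_2$ refer to $\omega'$, and $\eta$ is a free variable. For $x\in[0,\rho]$, put
\[
\Gamma(\eta,x)=\sqrt{A(\eta)+B(\eta)w(x)^2}-x .
\]
This is convex in $x$, nondecreasing in $\eta$, and positive at $x=0$. At a root, its slope in $x$ is $B\delta(x)-1$. By Lemma~\ref{lem:width}, there is $\eta_0$ with $f(\eta_0)=\alpha\delta(\rho)$ and $\Gamma(\eta_0,\rho)=-c\rho$ for some $c>0$.

Let $\eta_1=\sup\{\eta:\min_x\Gamma(\eta,x)<0\}$. Then $\eta_1>\eta_0$, and $\eta_1<\infty$ because $\rho<1$. For $\eta<\eta_1$, the smallest root $x(\eta)<\rho$ is continuous and nondecreasing in $\eta$. We compare $\alpha\delta(x(\eta))$ with $f(\eta)$ at the two ends.
\begin{itemize}
\item For $\eta\le\eta_0$, convexity bounds the slope at $x(\eta)$ by $-c$. Hence $\alpha\delta/f\le(1-c)f/f_2$. Since $f_2/f\to1$ as $\eta\to0$, we have $\alpha\delta<f$ for small $\eta$.
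\item As $\eta\uparrow\eta_1$, the root tends to a point $x_1>0$ where $\Gamma(\eta_1,\cdot)$ attains its minimum value $0$. If $x_1<\rho$, the slope there vanishes, so $\alpha\delta=f^2/f_2>f$. If $x_1=\rho$, then $\alpha\delta=f(\eta_0)>f(\eta_1)$.
\end{itemize}
Some $\eta\in(0,\eta_1)$ therefore has $\alpha\delta(x(\eta))=f(\eta)>0$. In particular $w(x(\eta))>0$, and we have a solution of \eqref{eq:reg} for $\omega'$ with risk $x(\eta)^2<\rho^2$.
\end{proof}

\section{Discussion and Conclusion}

The link between double descent and under-regularization is not special to least squares. In the high-dimensional limit, a single tuned ridge parameter removes both forms of double descent for logistic regression and support vector machines on Gaussian mixtures. It removes the model-wise form for noisy teachers and for general convex regression losses. The proofs also indicate how to retune. In classification, one keeps the effective degrees of freedom $f$ fixed. In regression, one keeps the training loss fixed.

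\paragraph{Open Questions.}
First, sample-wise monotonicity remains open for teacher models. Lemma~\ref{lem:key} is the only step that uses the mixture, and an analogue is needed only when $u_2$ belongs to a state. Second, we do not know whether our theorems hold exactly at finite $n$, $k$ and $d$. Third, it would be valuable to treat an unpenalized intercept and the multiclass cross-entropy loss. In the multiclass case profiles become vector fields, so the crossing argument needs a replacement.

\appendix
\section{Appendix}

Sections~\ref{app:q} and~\ref{app:descent} complete the comparison argument. Sections~\ref{app:state} and~\ref{app:tanh} connect the limiting equations to the estimators.

\subsection{Teacher Model Proofs}
\label{app:q}

\begin{proof}[Proof of Lemma~\ref{lem:q} for teachers]
Put $c=1+\tau^2$, and let $p_0$ be the $\cN(0,c)$ density. The variable $s+\tau g$ has the law of $yX$, where $X=\theta^\top z+\tau g$. By symmetry $p=2p_0\Pi$, where
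\[
\Pi(m)=\Pr(y=1\mid X=m)=\E\,\Phi(Km),\qquad K=(c\tau^2+c^2\varsigma^2)^{-1/2},
\]
and $\Phi$ is the standard normal distribution function. Hence $q=2c\,p_0\Pi'$. This is positive and even, and it decreases on $(0,\infty)$.

Next, $c\,p'/q=1-m\Pi/(c\,\Pi')$, so we must show that $m\Pi/\Pi'$ is strictly increasing. On $m\ge0$ this holds because $\Pi$ increases and $\Pi'$ decreases. For $m<0$, put $\Lambda(x)=\Pi(-\sqrt x)$. Craig's formula for the Gaussian tail gives
\[
\Lambda(x)=\frac1\pi\,\E\int_0^{\pi/2}\exp\Big(-\frac{K^2x}{2\sin^2t}\Big)\,dt .
\]
As a nondegenerate mixture of exponentials, $\Lambda$ is strictly log-convex. So $\Lambda'/\Lambda$ is negative and strictly increasing. Therefore $m\Pi/\Pi'=\Lambda(m^2)/(2\Lambda'(m^2))$ is strictly decreasing in $m^2$, as required.
\end{proof}

\subsection{Constructing the Better State}
\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
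We lower $\tau$ while keeping the first two equations of \eqref{eq:norm} true, until the third holds. The work is to control what happens at the boundary of the family of profiles.

Call $(b-m)_+$ a \emph{ramp}, and call $\min\{v,(-m)_+\}$ with $0<v<\infty$ a \emph{clipped ramp}. The \emph{boundary functions} are the clipped ramps and the ramps with $b\ge0$. They form a chain along which $G$ increases continuously from $0$ to $\infty$. So for each $\tau$, exactly one of them has $G=G_0$. Denote it by $u^*_\tau$; it is continuous in $\tau$. Let $t_{\max}\in(0,\infty]$ be the upper end of the support of $T$.

\emph{Step 1: limits of profiles.}
Let $\tau_j\to\tau>0$, and let $u_j=u_{\mu_j,v_j}$ have gain $G_0$ at $\tau_j$. Since $u(0)Q(0)\le G\le v\int q$, the values $u_j(0)$ are bounded and the $v_j$ stay away from zero. Along a subsequence, $\mu_j\to\mu\in[0,\infty]$, $v_j\to v\in(0,\infty]$, and $u_j\to u$ locally uniformly. Then $D$, $G$ and $N$ converge, because $p$, $p'$ and $q$ have Gaussian tails. There are four cases.
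\begin{itemize}
\item If $\mu=0$, then $u$ is constant by \eqref{eq:profile}, since $\psi$ is continuous and positive at $0$. So $D(u)=0$.
\item If $\mu$ and $v$ are positive and finite, then $u$ is a profile.
\item If $\mu=\infty$ and $v<\infty$, then $u$ is a clipped ramp by \eqref{eq:inverse}.
\item Suppose $\mu>0$ and $v=\infty$. For each $w$, the number $m_{u_j}(w)+w=\zeta(w/v_j)/\mu_j$ is eventually positive. It is at most $w$ when $w>\sup_ju_j(0)$. In particular, $t_{\max}=\infty$ forces $\mu=\infty$. For fixed $w$ and $w'$, the difference $\zeta(w/v_j)-\zeta(w'/v_j)$ is bounded by concavity, and it tends to zero if $t_{\max}<\infty$. So along a further subsequence, $m_{u_j}(w)+w$ tends to a constant $b\ge0$ that does not depend on $w$. Thus $u=(b-m)_+$.
\end{itemize}

\emph{Step 2: a continuous path.}
Fix $\tau$ and $\mu$. As $v$ runs over $(0,\infty)$, the gain increases from $0$ to the gain of $(t_{\max}/\mu-m)_+$. The profiles with $G=G_0$ are therefore parametrized by $\mu$ in an open interval $(0,\bar\mu)$. By Lemma~\ref{lem:cross} and Step 1, $D$ increases strictly and continuously along this interval, from $0$ to $D(u^*_\tau)$.

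If $D_0<D(u_\tau^*)$, let $u_\tau$ be the unique profile with $(D,G)=(D_0,G_0)$. Otherwise, let $u_\tau=u_\tau^*$. In both cases $G(u_\tau)=G_0$ and $0<D(u_\tau)\le D_0$. By Step 1 and uniqueness, $u_\tau$ is continuous in $\tau$. So is
\[
\Xi(\tau):=\tau^2-\frac{h_2}{h^2}+1-\frac{f_2}f\,\frac{N(u_\tau)}{D(u_\tau)} .
\]

\emph{Step 3: for $\tau\le\tau_0$, the function $u_\tau$ is not a ramp.}
Let $r_\tau=(b-m)_+$, with $b=b(\tau)\in\R$, be the ramp with gain $G_0$. Let $u$ be the function in (i). Then $r_{\tau_0}-u$ is positive far to the left, nonincreasing up to $b$, and nonpositive after $b$. By \eqref{eq:cheb}, $D(r_{\tau_0})>D_0$.

For a ramp, $D=P(b)$ and $G=\int_{-\infty}^bQ$. Differentiating at fixed $G$ and using the heat equation gives
\[
\frac{dD(r_\tau)}{d\tau^2}=\frac{q(b)}2\Big(\frac{p'(b)}{q(b)}-\frac{p(b)}{Q(b)}\Big)<0 .
\]
The inequality holds because $p(b)/Q(b)$ is a weighted average of $p'/q$ over $(-\infty,b)$. Thus $D(r_\tau)>D_0$ for all $\tau\le\tau_0$, and so $u_\tau\ne r_\tau$.

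\emph{Step 4: $\Xi(\tau)>0$ whenever $u_\tau$ is a clipped ramp.}
A clipped ramp satisfies $u(m)(m+u(m))\le0$. Hence $N\le-\int mup=(1+\tau^2)D-G$, and so $N/D\le1+\tau^2-1/h$. The claim follows from $h_2\le h$ and $f_2<f$.

\emph{Step 5.} By (ii) and Steps 3 and 4, $\Xi(\tau_0)\ge0$. On the other hand, Cauchy--Schwarz gives, for every $\tau$,
\[
N(u_\tau)\,\E s^2\ge\big(G(u_\tau)-D(u_\tau)\big)^2\ge(G_0-D_0)^2>0 .
\]
Since $h_2\ge h^2$, it follows that $\Xi(\tau)<0$ for small $\tau$. So $\Xi$ vanishes at some $\tau\le\tau_0$. By Steps 3 and 4, $u_\tau$ is then a profile, and $(\tau,u_\tau,\eta)$ satisfies \eqref{eq:norm}.
\end{proof}

\subsection{Asymptotic Characterization}
\label{app:state}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
\emph{Existence.} We use a convex program in Hilbert space, a device taken from \cite{bk}. Let $\pi_1$ be the limiting spectral measure of $W$ at $\theta$. Let $\pi_2$ be the limit of its eigenvalue counting measure divided by $n$. On $\mathcal H=L^2(\pi_1)\oplus L^2(\pi_2)$, let $W$ act by multiplication, and put $\theta=(1,0)$ and $\xi=(0,1)$.

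For $a\in\mathcal H$, write $\beta=W^{1/2}a$ and $\mu=\langle\theta,\beta\rangle$. With $M=\mu s+\sigma g-o$, consider
\[
\min_{a\in\mathcal H,\ \sigma\in\R,\ u\in L^2}\ \E\ell(M+u)+\frac\lambda2\|a\|^2\quad\text{subject to}\quad\|u\|\le\langle\xi,\beta\rangle,\quad\|\beta_\perp\|\le\sigma .
\]
This problem is convex, continuous and strictly feasible. Its feasible sublevel sets are bounded, since $\ell$ grows at least linearly at $-\infty$. So there is a minimizer, with multipliers $c_1,c_2\ge0$ and a random variable $Y\in-\partial\ell(M+u)$ such that
\[
Y\in c_1\,\partial\|u\|,\qquad c_2=-\E[Yg],\qquad\lambda\beta\in W\big(\E[Ys]\,\theta+c_1\xi-c_2\,\partial\|\beta_\perp\|\big).
\]
If $c_1=0$, then $Y$, $c_2$, $\beta$ and $u$ vanish in turn. Then $\sigma g-o$ would minimize $\ell$ almost surely, which is false. So $c_1>0$.

If $\beta_\perp=0$, then $u=0$, and we claim that $c_2=0$. For $\sigma>0$ this is complementary slackness. For $\sigma=0$, our assumptions make $\ell$ almost surely differentiable at $M$, so $Y$ is independent of $g$.

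In every case, therefore, $(\lambda+cW)\beta=W(c'\theta+c_1\xi)$ for some $c\ge0$ and $c'\in\R$. This gives $\langle\xi,\beta\rangle>0$. Hence $\beta_\perp\ne0$, $\sigma>0$ and $\|u\|=\langle\xi,\beta\rangle$.

Put $V=\|u\|/c_1$. Then $Y=u/V$, which says that $M+u=\prox_{V\ell}(M)$. Since $\ell$ is not affine, $\delta>0$. Thus $c_2=\sigma\delta/V>0$, and $\sigma=\|\beta_\perp\|$. With $\eta=\lambda V/\delta$, the condition on $\beta$ becomes
\begin{equation}\label{eq:beta}
\beta=H_\eta\big(b\,\theta+\sqrt e\,\xi\big)/\delta .
\end{equation}
Computing $\langle\xi,\beta\rangle$, $\langle\theta,\beta\rangle$ and $\|\beta\|^2$ gives the three equations \eqref{eq:state}.

\emph{Convergence.} Return to finite dimension, with $\beta=Fa$. The vector of arguments of $\ell$ in \eqref{eq:erm} is
\[
\mathbf t=(\theta^\top\beta)\,\mathbf s-\mathbf o+Z\beta_\perp .
\]
Here the rows of $Z$ are standard Gaussian on $\theta^\perp$, independent of $F$ and of the pairs $(s_i,o_i)$. Put $J(a,\mathbf t)=\frac1n\sum_i\ell(t_i)+\frac\lambda2\|a\|^2$. For a compact set $\mathcal K$, let $J_1(\mathcal K)$ be the minimum of $J$ over $\mathcal K$ under this equality constraint. Let $J_2(\mathcal K)$ be the minimum under the constraint
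\begin{equation}\label{eq:ao}
\big\|\mathbf t-(\theta^\top\beta)\,\mathbf s+\mathbf o-\|\beta_\perp\|\,\mathbf g\big\|\le\xi^\top\beta,
\end{equation}
where $\mathbf g\in\R^n$ and $\xi\in\theta^\perp$ are now independent standard Gaussian vectors.

The convex Gaussian min-max theorem \cite{toh} states that $\Pr(J_1<c)\le2\Pr(J_2\le c)$ for all $c$. For convex $\mathcal K$, it also gives $\Pr(J_1>c)\le2\Pr(J_2\ge c)$. (To obtain this form, impose the equality with a multiplier in a ball, and let the radius tend to infinity.) We work inside $\mathcal K_0=\{\|a\|\le C,\ \|\mathbf t\|\le C\sqrt n\}$. For large $C$, this set contains the true minimizer and the point $(a^*,\mathbf t^*)$ below with probability tending to one.

Given a state, put $M_i=\mu s_i+\sigma g_i-o_i$, $u_i=u(M_i)$ and $t_i^*=M_i+u_i$. Define
\[
a^*=(F^\top F+\eta)^{-1}F^\top\big(b\,\theta+\sqrt{e/n}\,\xi\big)/\delta,\qquad\beta^*=Fa^* .
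\]
By \eqref{eq:state}, $\theta^\top\beta^*\to\mu$, $\|\beta^*_\perp\|\to\sigma$ and $\xi^\top\beta^*/\sqrt n\to\sqrt e$ in probability. Also, $J(a^*,\mathbf t^*)$ tends to a constant $J^*$. Moving $\mathbf t^*$ by $o_P(\sqrt n)$ makes it satisfy \eqref{eq:ao}. Hence $J_2(\mathcal K_0)$, and therefore $J_1(\mathcal K_0)$, is at most $J^*+o_P(1)$.

For the lower bound, define the convex function
\[
\Psi(\beta)=\sigma\delta\|\beta_\perp\|-(b-\mu\delta)\,\theta^\top\beta-\sqrt{e/n}\,\xi^\top\beta .
\]
Under \eqref{eq:ao}, Cauchy--Schwarz and the law of large numbers give $-\frac1n\mathbf u^\top(\mathbf t+\mathbf o)\ge\Psi(\beta)-o_P(1)$, uniformly on $\mathcal K_0$. At $(a^*,\mathbf t^*)$, the two sides agree up to $o_P(1)$. Since $-u_i/V\in\partial\ell(t_i^*)$,
\[
J(a,\mathbf t)-J^*\ge\frac{\Psi(Fa)-\Psi(Fa^*)}V+\frac\lambda2\big(\|a\|^2-\|a^*\|^2\big)-o_P(1)\ge\frac\lambda2\|a-a^*\|^2-o_P(1).
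\]
The last step holds because $\Psi(Fa)/V+\frac\lambda2\|a\|^2$ is $\lambda$-strongly convex and has gradient $o_P(1)$ at $a^*$.

Now let $\mathcal K$ be the part of $\mathcal K_0$ where $(\theta^\top\beta,\|\beta_\perp\|)$ is at least a fixed distance from $(\mu,\sigma)$. With probability tending to one, $J_2(\mathcal K)$ exceeds $J^*$ by a positive constant, and hence so does $J_1(\mathcal K)$. The minimizer thus lies outside $\mathcal K$.
\end{proof}

\subsection{Nonlinear Features}
\label{app:tanh}

\begin{proof}[Proof of Corollary~\ref{cor:tanh}]
Put $c=\E[g\varphi(g)]$, and consider the noiseless teacher model with $\Sigma=c^2I_d$ and $\kappa^2=\E\varphi(g)^2-c^2$. Proposition~1 of \cite{hl} states that the network has the same limiting test error as this Gaussian model. Their assumptions (A.1)--(A.8) hold under the hypotheses of the corollary.

Their remaining assumption (A.9) concerns the Gaussian objective with $t_1\|\beta\|^2+t_2\,\theta^\top\beta$ added. Here $(t_1,t_2)$ ranges over a rectangle on which $2|t_1|\|W\|\le\lambda/2$ with probability tending to one. The optimal value must converge in probability. Its limit must have partial derivatives at the origin, with the derivative in $t_1$ nonzero.

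The perturbed penalty is a strongly convex quadratic, so the proof in Section~\ref{app:state} applies to it. We have $c_1>0$ because the logistic loss has $\ell'<0$ everywhere. The only other change is that \eqref{eq:beta}, and correspondingly $a^*$, is replaced by
\[
\beta=W\big(\lambda V+(\delta+2t_1V)W\big)^{-1}\big((b-t_2V)\,\theta+\sqrt e\,\xi\big).
\]
Hence the optimal value converges. By strong convexity, it exceeds the unperturbed value by $t_1\|\hat\beta\|^2+t_2\,\theta^\top\hat\beta+O(t_1^2+t_2^2)$. The two derivatives are therefore $\mu^2+\sigma^2>0$ and $\mu$. So (A.9) holds, and Theorem~\ref{thm:width} gives the result.
\end{proof}

\end{document}
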